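# A Short Proof of the Reservation Level Theorem of MICA for Convex Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the main theorem of Luque, Ruiz and Steuer on the modified interactive Chebyshev algorithm (MICA). The theorem concerns a convex multiobjective problem, a feasible reservation vector, and a strictly larger aspiration vector that serves as the reference point. It states that MICA's weights produce only solutions that respect the reservation levels, provided that the small parameter $\delta$ in the weights does not exceed the relevant gaps between aspiration and reservation levels. We observe that the line along which the Tchebycheff program searches always meets a certain convex set of acceptable vectors. One identity and one chain of inequalities then replace the estimates of the original proof. The number of objectives is arbitrary, and no outside result is used.

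**Keywords:** multiobjective programming, Tchebycheff method, reference point methods, reservation levels, convexity

## 1 Introduction

A decision maker (DM) with several conflicting objectives can often say two things about each of them: what value would be desirable, and what value would be barely acceptable. These are the aspiration and reservation levels. An interactive procedure that asks for reservation levels should afterwards show the DM only solutions that respect them.

There are two ways of arranging this. One is to add the levels to the constraints, as in the bi-reference procedure of Michalowski and Szapiro (1992). The other is to leave the constraints alone and choose the weights of the scalarizing program with care. This is the way taken by MICA, due to Luque, Ruiz and Steuer (2010), which also draws on the reference point method of Wierzbicki (1980) and the Tchebycheff method of Steuer and Choo (1983). Their Theorem 1 says that, in convex problems and under the conditions listed in Section 4 below, MICA's weights do enforce the levels.

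Our purpose is to prove that theorem more simply. Each weight vector determines a line through the aspiration vector, and the Tchebycheff program advances along this line as far as it can. Call a vector *acceptable* if it respects the reservation levels and some feasible solution is at least as good in every objective. The lines of MICA's basic weight vectors meet the set of acceptable vectors. Since this set is convex, so do the lines of their mixtures. The program gets at least as far as the meeting point, so its solution respects the levels.

The rest of the paper runs as follows. Section 2 fixes the notation, and Section 3 reviews the earlier work. Section 4 constructs the weights and states the theorem. Section 5 contains an example, and Section 6 concludes. The proof is in the Appendix.

## 2 Formulation and Background Concepts

We consider the problem

$$
\max\ \mathbf f(\mathbf x)=(f_1(\mathbf x),\dots,f_k(\mathbf x))\quad\text{subject to } \mathbf x\in X, \tag{1}
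$$

where $X\subset\mathbb R^n$ is nonempty and compact and the $f_i$ are continuous. All programs below therefore attain their optima when feasible. Inequalities between vectors are componentwise. For $\boldsymbol\lambda>\mathbf 0$ and $\alpha\in\mathbb R$, we write $\alpha/\boldsymbol\lambda=(\alpha/\lambda_1,\dots,\alpha/\lambda_k)$.

We work within a single iteration of MICA and omit the iteration index. The aspiration vector is $\mathbf q$ and the reservation vector is $\boldsymbol\varepsilon$. The latter is *feasible* if $\mathbf f(\mathbf x)\ge\boldsymbol\varepsilon$ for some $\mathbf x\in X$.

For weights $\boldsymbol\lambda>\mathbf 0$, the *lexicographic Tchebycheff sampling program* with reference point $\mathbf q$ is

$$
\begin{aligned}
\text{lex min}\quad&\alpha,\ -\sum_{i=1}^k f_i(\mathbf x)\\
\text{subject to}\quad&\mathbf q-\alpha/\boldsymbol\lambda\le\mathbf f(\mathbf x),\qquad \mathbf x\in X,\ \alpha\in\mathbb R.
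\end{aligned}\tag{2}
$$

The vector constraint is the usual system $\lambda_i(q_i-f_i(\mathbf x))\le\alpha$, rearranged to display the line $\alpha\mapsto\mathbf q-\alpha/\boldsymbol\lambda$.

## 3 Overview of Earlier Work

The only earlier proof for arbitrary $k$ that we know of is that of Luque, Ruiz and Steuer (2010). It introduces explicit coefficients $\beta_r$ and uses them to combine the solutions of $k$ auxiliary programs. It bounds the scalarizing function at this combination, a maximum of quotients of sums, by splitting the sums over two families of index sets. It then substitutes the bound back, splits the sums again, recovers the $\beta_r$, and estimates the two parts.

We keep their idea of comparing the optimum with a convex combination of auxiliary solutions. If written out, our coefficients would be their $\beta_r$. The vectors $\mathbf u^r$ below also occur in their description of the weights, though not in their proof. What we add is the set of acceptable vectors and the use of the points $\mathbf q-\mathbf u^r$ in place of the auxiliary criterion vectors. These points lie exactly on their lines, and their membership in one convex set carries both the upper and the lower bound that are needed. As a result, no sum is split and no scalarizing value is estimated.

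The other ingredients are standard. The picture of an orthant sliding along a line is described in the MICA paper and underlies the scalarization of Pascoletti and Serafini (1984). The normalization in step (b) of our proof is the familiar reason why a convex set generates a convex cone (Rockafellar, 1970, Section 2).

Luque (2015) later showed that convexity can be dropped for two objectives, but not in general for three or more. A remark in the Appendix recovers the two-objective result from our argument.

## 4 Theoretical Foundations

Let $\boldsymbol\varepsilon$ be feasible. For $r=1,\dots,k$, MICA solves the auxiliary program

$$
\begin{aligned}
\text{lex max}\quad& f_r(\mathbf x),\ \sum_{i=1}^k f_i(\mathbf x)\\
\text{subject to}\quad& f_i(\mathbf x)\ge\varepsilon_i\quad(i\ne r),\qquad\mathbf x\in X.
\end{aligned}\tag{3}
$$

Let $\mathbf x^r$ be a solution and $\mathbf z^r=\mathbf f(\mathbf x^r)$. Then

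$$
\mathbf z^r\ge\boldsymbol\varepsilon. \tag{4}
$$

For $i\neq r$, this is a constraint of (3). For $i=r$, it holds because $f_r$ is maximized first and any point with $\mathbf f(\mathbf x)\ge\boldsymbol\varepsilon$ is feasible in (3).

Given $\delta>0$, the basic weight vectors $\boldsymbol\lambda^r$ are defined by

$$
u_i^r=\begin{cases}q_i-z_i^r&\text{if } z_i^r<q_i,\\ \delta&\text{if } z_i^r\ge q_i,\end{cases}
\qquad C^r=\Big(\sum_{i=1}^k\frac1{u_i^r}\Big)^{-1},\qquad \lambda_i^r=\frac{C^r}{u_i^r}. \tag{5}
$$

All of these numbers are positive. For a mixing vector $\boldsymbol\omega$, the sampling weights $\bar{\boldsymbol\lambda}$ are given by

$$
1/\bar{\boldsymbol\lambda}=\sum_{r=1}^k\omega_r\,(1/\boldsymbol\lambda^r). \tag{6}
$$

The theorem assumes the following *conditions*:

1. The set $X$ is convex and every $f_i$ is concave.
2. The vector $\boldsymbol\varepsilon$ is feasible and $\mathbf q>\boldsymbol\varepsilon$.
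3. The $\mathbf z^r$ come from (3) and the $\boldsymbol\lambda^r$ from (5), with $\delta\le q_i-\varepsilon_i$ whenever $z_i^r\ge q_i$ for some $r$.
4. The $\omega_r$ are non-negative and sum to one.
5. The vector $\bar{\boldsymbol\lambda}$ is given by (6).

**Theorem 1** (Luque, Ruiz and Steuer, 2010). *Assume conditions 1 to 5. Let $(\bar{\mathbf x},\bar\alpha)$ solve program (2), with reference point $\mathbf q$ and weights $\bar{\boldsymbol\lambda}$, and let $\bar{\mathbf z}=\mathbf f(\bar{\mathbf x})$. Then $\bar{\mathbf z}\ge\boldsymbol\varepsilon$.*

*Proof.* See the Appendix. □

This is the statement that the original proof establishes. It differs in two places from the wording of the authors' manuscript, to which the formula numbers in (i) and (ii) refer.

(i) Their sampling program (5) is displayed with a vector $\mathbf z^{**}$, slightly above the ideal point, as the reference point. Their proof uses $\mathbf q$ throughout, and so do we. Section 5 shows that the conclusion can fail with $\mathbf z^{**}$.

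(ii) Their relation (11) reads $\delta\le\min_i(q_i-z_i^r)$. Since $\mathbf z^r\ge\boldsymbol\varepsilon$, it implies the bound in condition 3, so nothing is lost. However, no positive $\delta$ satisfies it when some $z_i^r\ge q_i$, which is exactly when $\delta$ is needed. The bound in condition 3 is the one their proof uses, and by condition 2 it holds for all small $\delta$.

## 5 Illustrative Example

Let $\mathbf f(\mathbf x)=\mathbf x$ on $X=\{\mathbf x\in\mathbb R^2\mid \mathbf x\ge\mathbf 0,\ x_1+x_2\le10\}$, with $\boldsymbol\varepsilon=(6,2)$ and $\boldsymbol\omega=(\frac12,\frac12)$. Then $\mathbf z^1=(8,2)$ and $\mathbf z^2=(6,4)$. The acceptable vectors form the triangle with vertices $\boldsymbol\varepsilon$, $\mathbf z^1$ and $\mathbf z^2$.

First take $\mathbf q=(9,3)$ and $\delta=1$. Then $\mathbf q-\mathbf u^1=(8,2)$, $\mathbf q-\mathbf u^2=(6,2)$ and $1/\bar{\boldsymbol\lambda}=(3,\frac53)$. The line $\mathbf q-\alpha/\bar{\boldsymbol\lambda}$ meets the segment between these two points at $(\frac{36}5,2)$, where $\alpha=\frac35$. Program (2) continues to $\bar\alpha=\frac37$ and returns

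$$
\bar{\mathbf z}=(\tfrac{54}7,\tfrac{16}7)\ \ge\ (\tfrac{36}5,2)\ \ge\ \boldsymbol\varepsilon .
$$

Now take $\mathbf q=(9,5)$, for which $\delta$ plays no role. Then $\bar{\boldsymbol\lambda}=(\frac38,\frac38)$, and (2) returns $(7,3)\ge\boldsymbol\varepsilon$. With the same weights and the reference point $\mathbf z^{**}=(10+\eta,10+\eta)$, for any $\eta>0$, it would return $(5,5)$. This violates the first reservation level, as claimed in (i).

## 6 Conclusions

Under conditions 1 to 5, MICA respects the reservation levels because each of its search lines passes through an acceptable vector. The proof also shows how little of the construction matters. It uses only the first stage of (2), and it needs nothing about the $\mathbf z^r$ except that they are attainable and satisfy (4). The values of the positive constants $C^r$ are irrelevant, and mixing vectors with zero components need no separate treatment.

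## Appendix

We restate the theorem of Section 4 and prove it.

**Theorem 1.** *Assume conditions 1 to 5. Let $(\bar{\mathbf x},\bar\alpha)$ solve program (2), with reference point $\mathbf q$ and weights $\bar{\boldsymbol\lambda}$, and let $\bar{\mathbf z}=\mathbf f(\bar{\mathbf x})$. Then $\bar{\mathbf z}\ge\boldsymbol\varepsilon$.*

*Proof.* The set of acceptable vectors,

$$
Y=\{\mathbf y\in\mathbb R^k\mid \boldsymbol\varepsilon\le\mathbf y\le\mathbf f(\mathbf x)\text{ for some }\mathbf x\in X\},
$$

is convex. Indeed, if $\mathbf x,\mathbf x'$ serve for $\mathbf y,\mathbf y'$ and $0\le t\le1$, then by condition 1 the point $t\mathbf x+(1-t)\mathbf x'$ serves for $t\mathbf y+(1-t)\mathbf y'$.

(a) *Each $\mathbf y^r=\mathbf q-\mathbf u^r$ lies in $Y$.* By (5), either $y_i^r=z_i^r$, or $y_i^r=q_i-\delta<z_i^r$. Hence $\mathbf y^r\le\mathbf z^r=\mathbf f(\mathbf x^r)$. Also $y_i^r\ge\varepsilon_i$, by (4) in the first case and by condition 3 in the second.

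(b) *The line of $\bar{\boldsymbol\lambda}$ meets $Y$.* By (5) and (6),

$$
1/\bar{\boldsymbol\lambda}=\sum_{r=1}^k\frac{\omega_r}{C^r}\,(\mathbf q-\mathbf y^r). \tag{7}
$$

The coefficients are non-negative and not all zero. Multiply (7) by the number $\alpha>0$ that makes them sum to one. This gives $\alpha/\bar{\boldsymbol\lambda}=\mathbf q-\mathbf y$, where $\mathbf y$ is a convex combination of the $\mathbf y^r$ and so lies in $Y$.

(c) *The program gets at least as far as $\mathbf y$.* Since $\mathbf q-\alpha/\bar{\boldsymbol\lambda}=\mathbf y\le\mathbf f(\mathbf x)$ for some $\mathbf x\in X$, the pair $(\mathbf x,\alpha)$ is feasible in (2). Thus $\bar\alpha\le\alpha$, and

$$
\bar{\mathbf z}\ \ge\ \mathbf q-\bar\alpha/\bar{\boldsymbol\lambda}\ \ge\ \mathbf q-\alpha/\bar{\boldsymbol\lambda}\ =\ \mathbf y\ \ge\ \boldsymbol\varepsilon.\qquad\square
$$

**Remark** (not needed for Theorem 1). For $k=2$, condition 1 can be omitted, as Luque (2015) showed. In the argument above, only the conclusion of step (b) needs a new justification. The set $Y$ is always connected, since it contains the segment from each of its points to $\boldsymbol\varepsilon$. Let

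$$
\varphi(\mathbf y)=\bar\lambda_1(q_1-y_1)-\bar\lambda_2(q_2-y_2).
$$

By (7), $\sum_r(\omega_r/C^r)\,\varphi(\mathbf y^r)=1-1=0$, so $\varphi(\mathbf y^1)$ and $\varphi(\mathbf y^2)$ are neither both positive nor both negative. Hence $\varphi$ vanishes at some $\mathbf y\in Y$. Then $\mathbf y=\mathbf q-\alpha/\bar{\boldsymbol\lambda}$ with $\alpha=\bar\lambda_1(q_1-y_1)$, and step (c) applies unchanged.
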